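# How Short Can the Segments Be When the Covariance Matrix Changes with the Mean?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $N$ independent $p$-variate normal observations which form segments of length at least $\ell$, where $16\le \ell\le N/3$. Every segment has an arbitrary unknown covariance matrix, and adjacent means are at Mahalanobis distance at least $\Delta$. For fixed $\Delta$ and large $N$, the change points can be counted with worst-case error probability $N^{-2}$ if and only if $\ell-p/2$ is at least of order $\log N$. If the covariance matrix may also change where the mean does not, $p/2$ must be replaced by $p$. In both cases the necessary excess length is determined up to absolute constants for all $p$ and $\Delta$.

## §1. Introduction

Krishnaiah, Miao and Zhao (1990) estimated the number and locations of the change points in $N$ independent $p$-variate normal observations by a likelihood ratio computed from two adjacent windows of length $m$. In their Case 2 the covariance matrix is unknown and may change, but only where the mean changes. For fixed $p$ and a fixed step function they obtained strong consistency when $N\gg m\gg\log^2N$. Their statistic involves the log-determinant of the sample covariance matrix of each window, so it exists only for $m>p$. We ask how short the windows, and the segments themselves, can be.

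Pein, Sieling and Munk (2017) treated the same model for $p=1$ and obtained optimal detection rates for segments of at least logarithmic length. Let $\ell$ denote the minimal segment length and $\Delta$ the minimal jump. When $p$ grows and the covariance matrix is the identity, Pilliat, Carpentier and Verzelen (2023) found the optimal condition for non-sparse jumps, namely $\ell\Delta^2\gtrsim\sqrt{p\log(N/\ell)}+\log(N/\ell)$. Liu, Gao and Samworth (2021) allowed an unknown but constant covariance matrix in testing for one change. For covariance changes of fixed relative size, Wang, Yu and Rinaldo (2021) showed that a length of order $p\log N$ is sufficient and one of order $p$ is necessary. For testing with a single unknown covariance matrix, the effect of a dimension comparable to the sample size was studied by Bai and Saranadasa (1996) and Hoff (2016). We know of no earlier result which gives the critical length in Case 2 for growing $p$ and unrestricted covariance matrices.

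In this paper we show that the decisive quantity is $r=2\ell-1-p$. For $16\le\ell\le N/3$ and large $N$, a worst-case error probability of $N^{-2}$ is attainable if and only if $r$ is at least of the order

$$\psi=\frac{\log N}{\log(1+\Delta^2)}+\min\Big\{\frac{\log N}{\Delta^4},\ \frac{\sqrt{p\log N}}{\Delta^2}\Big\}. \tag{1.1}$$

Here $\Delta$ is measured in the Mahalanobis distance, and the lower bound applies to every estimator. In particular:

1. If $2\ell\le p+1$, no jump size is sufficient, however long the sequence is. If $2\ell=p+2$, a jump size polynomial in $N$ is sufficient.
2. For fixed $\Delta$, the critical length is $p/2$ plus a term of order $\log N$. When $p\gg\log N$, counting is thus possible even if every segment has a singular sample covariance matrix.
3. If $\ell\ge p$ and $\Delta\le1$, the condition becomes $\ell\Delta^2\gtrsim\sqrt{p\log N}+\log N$. For $\ell\le N^{1-\epsilon}$ this is the order required when the covariance matrix is known.
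4. If segments may also be separated by a change of the covariance matrix alone, the same characterization holds with $r=\ell-p$. So for fixed $\Delta$ and $p\gg\log N$, the assumption which defines Case 2 is worth a factor of two in length.

The main tool is a moment inequality for Wilks' statistic under unequal covariance matrices (Lemma 4.1). Section 2 states the problems, Sections 3 and 4 give the lower and the upper bound, and Section 5 combines them.

## §2. The Problems Considered

Let $X_i\sim N_p(\mu_i,\Lambda_i)$, $i=1,\dots,N$, be independent, with $\Lambda_i>0$. The pair $(\mu_i,\Lambda_i)$ is constant on consecutive segments, each containing at least $\ell$ indices. We always assume $16\le\ell\le N/3$. The *size* of the jump between adjacent segments with parameters $(\mu,\Lambda)$ and $(\tilde\mu,\tilde\Lambda)$ is

$$\Big\{(\mu-\tilde\mu)'\Big(\frac{\Lambda+\tilde\Lambda}{2}\Big)^{-1}(\mu-\tilde\mu)\Big\}^{1/2}. \tag{2.1}$$

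Fix $\Delta>0$. We consider two cases, keeping the name which Krishnaiah, Miao and Zhao gave to the first.

**Case 2.** Every jump has size at least $\Delta$.

**Case 2′.** Every jump has size $0$ or size at least $\Delta$.

Nothing else is assumed about the means and the covariance matrices. The change points $k_1<\dots<k_q$ are the indices $k$ with $\mu_k\ne\mu_{k+1}$. Put

$$R=\inf_{\hat q}\ \sup\ P(\hat q\ne q),$$

where the supremum is over the case considered. The estimator may be randomized and may depend on $\ell$ and $\Delta$.

To treat the two cases together, we define a Euclidean space $\mathbb V$ and a unit vector $s\in\mathbb V$.

- In Case 2, $\mathbb V=\{v\in\mathbb R^{2\ell}:\sum v_i=0\}$ and $s=(2\ell)^{-1/2}(1,\dots,1,-1,\dots,-1)'$, with $\ell$ entries of each sign. Put $J=2$.
- In Case 2′, $\mathbb V=\mathbb R^\ell$ and $s=\ell^{-1/2}(1,\dots,1)'$. Put $J=1$.

Write $n=\dim\mathbb V=J(\ell-1)+1$ and $r=n-p$, and set

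$$\kappa=\max(r,0)\,\log(1+\Delta^2)\,\min\{1,\ n\Delta^2/p\}. \tag{2.2}$$

The letters $c$ and $C$ denote positive absolute constants which may vary from line to line.

## §3. The Lower Bound

**Theorem 3.1.** *In both cases,*

$$R\ge ce^{-C\kappa}\qquad\text{and}\qquad R\ge1-C\sqrt{\ell/N}\,e^{C\kappa}.$$

We first construct a block of $2\ell$ observations in which one change point is hard to detect. Most coordinates serve as regressors for the others, and unknown regression coefficients use up the degrees of freedom of the block. Diffuse priors on nuisance coefficients and random signs on the signal are standard devices; for the latter see Ingster and Suslina (2003).

**Lemma 3.1.** *There are two compactly supported priors on the parameter sequences of length $2\ell$ allowed in the case considered, the first with $q=0$ and the second with $q=1$, whose mixture distributions $F_0,F_1$ satisfy*

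$$\eta:=\int\min(dF_0,dF_1)\ge ce^{-C\kappa}.$$

*Proof.* If $p>n$, let $p-n$ of the coordinates be independent standard normal noise. Hence we may assume $r\ge0$. If $r=0$, we may also assume $\Delta\ge1$, since increasing $\Delta$ shrinks the class and leaves $\kappa=0$.

Let $1\le d\le p$ and $\xi\in\{0,1\}$. Consider a data matrix $(Z,V)$ with $J\ell$ rows, where $Z$ has $p-d$ columns of independent standard normal variables and

$$V=\tilde Z\Gamma+U,\qquad U=\xi\sqrt n\,s\theta'+\sigma_\xi G. \tag{3.1}$$

Here $\tilde Z=(\mathbf 1,Z)$ in Case 2 and $\tilde Z=Z$ in Case 2′. The matrix $G$ is an independent standard normal matrix with $d$ columns, and $\theta\in\mathbb R^d$.

For fixed $(\Gamma,\theta)$ the rows are independent and normal with a common covariance matrix $\Lambda>0$. The lower right $d\times d$ block of $\Lambda^{-1}$ is $\sigma_\xi^{-2}I$. In Case 2 the means of the two halves differ by $\xi\sqrt{2n/\ell}\,(0,\theta)$. In Case 2′ every row has mean $\xi(0,\theta)$. We shall always have $\|\theta\|/\sigma_1\ge\Delta$, so for $\xi=1$ these vectors have Mahalanobis length at least $\Delta$.

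Give $\Gamma$ independent $N(0,K)$ entries. Let $H$ be the projection onto the orthogonal complement of the columns of $\tilde Z$. Its range is a uniformly distributed subspace of $\mathbb V$ of dimension $r+d$. Hence $\zeta=n\|Hs\|^2$ is distributed as $n\sum_{i\le r+d}g_i^2/\sum_{i\le n}g_i^2$ with independent standard normal $g_i$, and

$$E\zeta=r+d,\qquad E\zeta^2\le(r+d)(r+d+2),\qquad E\log\zeta\ge E\log g_1^2>-\infty. \tag{3.2}$$

We can write $(I-H)U=\tilde Z\Gamma_0$, where $\Gamma_0$ is a function of $(Z,U)$. The total variation distance between the law of $\Gamma$ and any fixed translate of it tends to zero as $K\to\infty$. By dominated convergence, so does the distance between the laws of $(Z,V)$ and $(Z,\tilde Z\Gamma+HU)$.

Let $\mathcal K$ be the Kullback–Leibler divergence of the law of $(Z,HU)$ under $\xi=1$ from its law under $\xi=0$. Two laws with divergence $\mathcal K$ have overlap at least $e^{-\mathcal K}/2$ (Tsybakov (2009), Lemma 2.6). Therefore, for large $K$, the two laws of $(Z,V)$ have overlap at least $e^{-\mathcal K}/4$. We now choose $d$, $\sigma_\xi$ and the prior of $\theta$ so that $\mathcal K\le C\kappa+C$.

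Suppose first that $\Delta<1$, so that $r\ge1$. Take $d=\min(p,r)$, $\sigma_0=\sigma_1=1$, and $\theta$ uniform on $\{\pm\Delta/\sqrt d\}^d$. Given $Z$, the second moment of the likelihood ratio under $\xi=0$ is $\cosh^d(\zeta\Delta^2/d)$, and its logarithm bounds the conditional divergence. Use $\log\cosh x\le\min(x,x^2/2)$, together with (3.2) and $r/d\le n/p$. This gives

$$\mathcal K\le\min\{2r\Delta^2,\ 4r^2\Delta^4/d\}\le4r\Delta^2\min\{1,n\Delta^2/p\}\le6\kappa.$$

Suppose next that $\Delta\ge1$. Take $d=1$, $\sigma_0=1$, $\sigma_1=1/\Delta$, and $\theta$ uniform on $[1,2]$. Given $Z$, choose an orthonormal basis of the range of $H$ whose first vector is parallel to $Hs$. The $r+1$ coordinates of $HU$ are independent, and they are standard normal if $\xi=0$.

If $\xi=1$, the last $r$ coordinates are $N(0,\Delta^{-2})$, and each contributes at most $\log\Delta$ to the divergence. The first has density at most $\zeta^{-1/2}$ and second moment at most $4\zeta+1$. It therefore contributes at most $\frac12\log(2\pi/\zeta)+2\zeta+\frac12$. By (3.2),

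$$\mathcal K\le r\log\Delta+2r+C\le C\kappa+C.$$

Fix a large $K$, and condition $\Gamma$ on a ball so large that the overlap remains at least $e^{-\mathcal K}/8$. This completes the construction in Case 2.

In Case 2′, choose $\epsilon>0$ with $\epsilon I\le\Lambda$ on both supports, and append $\ell$ independent $N(0,\epsilon I)$ observations. The overlap is unchanged. The jump in the middle has size $0$ if $\xi=0$. If $\xi=1$ it has size at least $\Delta$, because $(\Lambda+\epsilon I)/2\le\Lambda$. ∎

*Proof of Theorem 3.1.* Put $M=\lfloor(N-\ell)/(2\ell)\rfloor\ge1$, and let $\xi_1,\dots,\xi_M$ be independent fair bits. Draw the parameters of the $j$th block of $2\ell$ observations from the prior with index $\xi_j$, independently over $j$. At least $\ell$ observations remain; they form block $M+1$ and are standard normal.

Add $jT$ to the first coordinate throughout block $j$. By compactness, for a large constant $T$ every jump between two blocks has size at least $\Delta$. The whole sequence then belongs to the case considered, and $q=M+\sum\xi_j$.

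Write $F_\xi=\eta F+(1-\eta)F_\xi^\circ$, where $F$ does not depend on $\xi$. Reveal to the estimator which blocks were drawn from $F$, and reveal $\xi_j$ for all other blocks. The number $B$ of blocks drawn from $F$ is binomial $(M,\eta)$. Given the data and this information, $q$ is a known integer plus a binomial $(B,1/2)$ variable.

The largest atom of that variable is at most $(B+1)^{-1/2}$, and it is at most $1/2$ when $B\ge1$. Hence $R\ge\eta/2$ and

$$1-R\le\{E(B+1)^{-1}\}^{1/2}\le\{(M+1)\eta\}^{-1/2}.$$

Since $M+1\ge N/(3\ell)$, the theorem follows from Lemma 3.1. ∎

**Remark.** The construction uses ill-conditioned matrices, but polynomial conditioning already produces the barrier $p/2$. In Case 2, fix $\Delta$ and $\epsilon>0$, and suppose that $2\ell+2\le(1-\epsilon)p$. Use (3.1) in the full dimension $p$, with $d=K=\sigma_0=\sigma_1=1$ and $\theta=\Delta$. By the formula for the mean of an inverse Wishart matrix, the divergence between the two laws of $(Z,V)$ is

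$$\frac{n\Delta^2}{2}\,E\,s'(I+\tilde Z\tilde Z')^{-1}s\le\frac{n\Delta^2}{2(p-2\ell-2)}\le\frac{\Delta^2}{2\epsilon}.$$

We may then condition on $\|\Gamma\|^2=O(p)$. Thus $R\to1$ as $N/\ell\to\infty$, even if all $\Lambda_i$ and $\Lambda_i^{-1}$ are required to have norm at most $C(\epsilon,\Delta)\,p$.

## §4. The Upper Bound

Assume $r\ge1$. Take $m=\ell$ and $h=\lfloor m/8\rfloor$. For $k=m,\dots,N-m$, put

$$Y_i^\pm=\frac{X_{k+1-i}\pm X_{k+i}}{\sqrt2}\quad(i=1,\dots,m),\qquad y=\frac1{\sqrt m}\sum_{i=1}^mY_i^-,$$

and let $S^\pm=\sum_i(Y_i^\pm-\bar Y^\pm)(Y_i^\pm-\bar Y^\pm)'$. Take $S=S^-+S^+$ in Case 2 and $S=S^-$ in Case 2′. Since $r\ge1$, the matrix $S$ is almost surely nonsingular. Define

$$W_k=\frac{|S|}{|S+yy'|}=\frac1{1+y'S^{-1}y}. \tag{4.1}$$

In Case 2, $S$ is the pooled scatter matrix of the two windows, and $m\log W_k$ is the statistic which Krishnaiah, Miao and Zhao use for a *constant* covariance matrix. In Case 2′, $W_k$ is equivalent to the paired statistic of Bennett (1951).

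When the segments are short, nearly every pair of windows overlaps a change point, so we do not compare $W_k$ with a fixed threshold. We calibrate it by a rotation test (see Langsrud (2005)) which moves only observations near $k$.

For $j=1,2$, multiply the $h\times p$ matrix with rows $Y_i^-$, $(j-1)h<i\le jh$, on the left by an independent Haar orthogonal matrix. Leave all other $Y_i^\pm$ unchanged, and let $W^*_{k,j}$ be the resulting value of (4.1). Given a threshold $C_N>0$, put

$$\pi_{k,j}=P(W_{k,j}^*\le W_k\mid X_1,\dots,X_N),\qquad D_N=\{k:\max(\pi_{k,1},\pi_{k,2})<e^{-C_N}\}. \tag{4.2}$$

We group $D_N$ by the rule of Krishnaiah, Miao and Zhao, with $m/2$ in place of $3m$. The smallest unassigned element starts a group, which contains all unassigned elements at distance less than $m/2$ from it. Let $\hat q$ be the number of groups and $\hat k_1<\dots<\hat k_{\hat q}$ their midpoints.

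**Theorem 4.1.** *In both cases, if $r\ge1$, then with probability at least*

$$1-Ne^{-C_N}-CNe^{C_N-c\kappa}$$

*we have $\hat q=q$ and $|\hat k_j-k_j|<\ell/4$ for all $j$. In particular, $R\le CNe^{-c\kappa}$.*

The proof rests on two lemmas. Under unequal covariance matrices the distribution of $W_k$ depends on all the relative eigenvalues. The first lemma bounds its moments without reference to them, even when neither sample has full rank. For $J=1$ it also follows from the classical noncentral beta distribution; the new case is $J=2$. Write $(a)_\rho=a(a+1)\cdots(a+\rho-1)$.

**Lemma 4.1.** *Let $S_1,\dots,S_J$ be Wishart matrices with $m-1$ degrees of freedom and scale matrices $\Sigma_1,\dots,\Sigma_J>0$, where $p\le J(m-1)$. Let $y\sim N_p(\vartheta,\bar\Sigma)$ with $\bar\Sigma=J^{-1}\sum\Sigma_\nu$, and suppose that all these variables are independent. Put*

$$S=\sum S_\nu,\qquad W=(1+y'S^{-1}y)^{-1},\qquad\tau=\vartheta'\bar\Sigma^{-1}\vartheta.$$

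*Then, for every positive integer $\rho$,*

$$EW^\rho\le\frac{(a)_\rho}{(b)_\rho}\Big(1+\frac{\tau}{2J(b+\rho)}\Big)^{-\rho},\qquad a=\frac{Jm-p}2,\quad b=\frac{J(m-2)}2+1. \tag{4.3}$$

*Proof.* Let $A_\nu$ be an $m\times p$ matrix with independent $N(0,\Sigma_\nu)$ rows, and let $g_\nu\sim N(0,I_m)$, all independent. Put

$$x_\nu=\|g_\nu\|^2,\qquad\Sigma_x=\sum x_\nu\Sigma_\nu,\qquad z=\sum A_\nu'g_\nu,\qquad\tilde S=\sum A_\nu'A_\nu.$$

We may realize $S$ as $\sum A_\nu'(I-g_\nu g_\nu'/x_\nu)A_\nu$. Given the $g_\nu$, this matrix has the required law and is independent of the vectors $A_\nu'g_\nu$. Hence $S$ is independent of $z$, and $S\le\tilde S$.

Let $\varphi(\cdot\,;\Sigma)$ denote the $N_p(0,\Sigma)$ density. Conditioning on the $A_\nu$, or on the $g_\nu$, gives two expressions for the density of $z$:

$$f(v)=E\varphi(v;\tilde S)=E\varphi(v;\Sigma_x). \tag{4.4}$$

The last expression is finite at $v=0$ because $p<Jm$, so it is bounded and continuous. The middle one equals it almost everywhere. By Fatou's lemma it is also finite at $0$, and hence continuous. Thus (4.4) holds for every $v$.

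Fix $v$. The function $\Phi(S)=\exp(-v'S^{-1}v/2)$ is increasing in $S$. For a ball $\mathcal B$ centred at $0$, therefore,

$$E\Phi(S)\cdot P(z\in\mathcal B)\le E[\Phi(\tilde S);\,z\in\mathcal B]\le\operatorname{vol}(\mathcal B)\,E[\Phi(\tilde S)\varphi(0;\tilde S)]=\operatorname{vol}(\mathcal B)f(v).$$

Shrinking $\mathcal B$, we obtain

$$E\exp(-v'S^{-1}v/2)\le f(v)/f(0). \tag{4.5}$$

Put $v=\sqrt\lambda\,y$ with $\lambda>0$, and average over $y$. By (4.4) and the convolution formula for normal densities,

$$Ee^{-\lambda/(2W)}\le\frac{e^{-\lambda/2}}{f(0)}\,E\varphi\Big(\sqrt\lambda\,\vartheta;\ \sum_\nu(x_\nu+\lambda/J)\Sigma_\nu\Big). \tag{4.6}$$

Write $x=\sum x_\nu$. The $x_\nu$ are independent $\chi^2_m$ variables. The law of $(x_\nu+\lambda/J)_\nu$ therefore has the following density with respect to the law of $(x_\nu)_\nu$:

$$e^{\lambda/2}\prod_\nu\Big(1-\frac\lambda{Jx_\nu}\Big)^{m/2-1}1\{Jx_\nu>\lambda\}\ \le\ e^{\lambda/2}\Big(1-\frac\lambda x\Big)^{b-1}1\{x>\lambda\}.$$

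The inequality follows from the concavity of $t\mapsto\log(1-\lambda/(Jt))$. Moreover $\Sigma_x\le Jx\bar\Sigma$, so that

$$\varphi(\sqrt\lambda\,\vartheta;\Sigma_x)\le\varphi(0;\Sigma_x)e^{-\lambda\tau/(2Jx)}.$$

With $Q(u)=(1-u)^{b-1}e^{-\tau u/(2J)}1\{u<1\}$, inequality (4.6) now gives

$$Ee^{-\lambda/(2W)}\le\frac{E[\varphi(0;\Sigma_x)\,Q(\lambda/x)]}{E\varphi(0;\Sigma_x)}=EQ(\lambda/\chi^2_{2a}). \tag{4.7}$$

To see the equality, note that $\varphi(0;\Sigma_x)$ is $x^{-p/2}$ times a function of the ratios $x_\nu/x$, which are independent of $x$. That function cancels, and weighting $\chi^2_{Jm}$ by $x^{-p/2}$ produces $\chi^2_{Jm-p}$.

Multiply (4.7) by $\lambda^{\rho-1}$ and integrate over $\lambda>0$. The result is

$$\Gamma(\rho)\,EW^\rho\le(a)_\rho\int_0^1u^{\rho-1}(1-u)^{b-1}e^{-\tau u/(2J)}\,du.$$

Put $\gamma=\tau/(2J(b+\rho))$, so that $e^{-\tau u/(2J)}\le(1+\gamma u)^{-b-\rho}$. Then (4.3) follows from Euler's integral

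$$\int_0^1u^{\rho-1}(1-u)^{b-1}(1+\gamma u)^{-b-\rho}\,du=\frac{\Gamma(\rho)}{(b)_\rho}(1+\gamma)^{-\rho}.\qquad∎$$

**Lemma 4.2.** *If $k$ is a change point, then $E\pi_{k,j}\le Ce^{-c\kappa}$ for $j=1,2$.*

*Proof.* Write $W=W_k$ and $W^*=W^*_{k,j}$. We must bound $P(W^*\le W)$.

*Step 1: moments of $W$.* Both windows are homogeneous, so Lemma 4.1 applies with $\tau\ge m\Delta^2/2$. The $\Sigma_\nu$ are the two covariance matrices in Case 2, while $\Sigma_1$ is their average in Case 2′.

In both cases $2a\le r+1$ and $2b\ge n-1$, and $2J(b+\rho)\le12m$ for $\rho\le r$. Also

$$\frac nr\cdot\frac{r+1+2i}{n-1+2i}=1+\frac{n+r+2ip}{r(n-1+2i)}.$$

Multiplying over $0\le i<\rho$, we get

$$E(nW/r)^\rho\le\exp\Big(3+\frac{2\rho^2p}{rn}\Big)\Big(1+\frac{\Delta^2}{24}\Big)^{-\rho},\qquad\rho=0,1,\dots,r. \tag{4.8}$$

*Step 2: a representation of $W^*$.* In Case 2, let $\mathbf X$ be the matrix with rows $X_k,X_{k-1},\dots,X_{k-m+1},X_{k+1},\dots,X_{k+m}$. In Case 2′, let its rows be $Y_1^-,\dots,Y_m^-$. Let $H$ be the projection of $\mathbb V$ onto $\{v\in\mathbb V:\mathbf X'v=0\}$. It has rank $r$ almost surely. For every unit vector $v\in\mathbb V$,

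$$v'Hv=1-(\mathbf X'v)'(S+yy')^{-1}(\mathbf X'v).$$

Since $y=\mathbf X's$, we have $W=s'Hs$.

The rotation preserves $S+yy'$ and replaces $y$ by $\sum v_iY_i^-$. Here $v_i=m^{-1/2}$ outside the rotated block, and on that block $v$ is uniform on the sphere of radius $\sqrt{h/m}$. Hence $W^*=\|Hs^*\|^2$, where $s^*=(v,-v)/\sqrt2$ in Case 2 and $s^*=v$ in Case 2′.

Decompose $\mathbb V=\mathbb Rs\oplus\mathbb V_1\oplus\dots\oplus\mathbb V_J$, where $\mathbb V_\nu$ is the $(m-1)$-dimensional space of contrasts within the $\nu$th group of $m$ rows. Then

$$s^*=\alpha s+\beta w,\qquad w=J^{-1/2}\sum_\nu w_\nu,\qquad\alpha=1-\frac hm(1-\omega),\qquad\beta=\sqrt{1-\alpha^2}.$$

Here the $w_\nu\in\mathbb V_\nu$ are unit vectors, and $\omega$ is one coordinate of a uniform unit vector in $\mathbb R^h$.

The law of $\mathbf X$ is invariant under separate rotations of the spaces $\mathbb V_\nu$, and these rotations leave $W$ unchanged. Without altering the law of $(W,W^*)$, we may therefore take each $w_\nu$ uniform on its unit sphere, with $H,\omega,w_1,\dots,w_J$ independent.

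We have $\beta^2\ge1-\alpha\ge(1-\omega)/16$ and $h-1\ge r/64$. A spherical cap of angle $\phi\le\pi/2$ in $\mathbb R^h$ has normalized measure at most $\sin^{h-1}\phi$. Thus

$$P(\beta^2<x/16)\le(2x)^{r/128},\qquad0<x\le1/2. \tag{4.9}$$

*Step 3: the range $\Delta\le1$.* Put $\varepsilon=\Delta^2/100$ and

$$\kappa_0=\varepsilon r\min\{1,\varepsilon n/(2p)\}\ge c\kappa.$$

Apply Markov's inequality to (4.8) with $\rho=\lfloor\kappa_0/\varepsilon\rfloor$. Since $\log(1+\Delta^2/24)\ge4\varepsilon$ and $-\log(1-\varepsilon)\le2\varepsilon$,

$$P\{W>(1-\varepsilon)r/n\}\le\exp\Big(3+\frac{2\rho^2p}{rn}-2\varepsilon\rho\Big)\le e^{3-\varepsilon\rho}\le e^{4-\kappa_0}.$$

By (4.9), $P(\beta<1/8)\le2^{-r/128}\le e^{-c\kappa}$. Now condition on $H$ and $\omega$, and suppose that $\beta\ge1/8$ and $\delta:=r/n-W\ge\varepsilon r/n$. We have

$$W^*-W=\beta^2(w'Hw-W)+2\alpha\beta\,s'Hw,\qquad E\,w'Hw=\frac{r-W}{n-1}\ge\frac rn.$$

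Hence $W^*\le W$ implies that

$$|w'Hw-E\,w'Hw|\ge\delta/2\qquad\text{or}\qquad|s'Hw|\ge\delta/32. \tag{4.10}$$

By concentration on a product of spheres (Ledoux (2001)), every 1-Lipschitz function of $w$ deviates from its mean by $t$ or more with probability at most $2e^{-cnt^2}$. For a centred vector with this property, the Hanson–Wright inequality of Adamczak (2015) states that

$$P(|w'Aw-E\,w'Aw|\ge t)\le2\exp\Big(-c\min\Big\{\frac{n^2t^2}{\operatorname{tr}A'A},\ \frac{nt}{\|A\|_{\rm op}}\Big\}\Big).$$

Since $\|w\|=1$, we may use either $A=H$, of rank $r$, or $A=I_{\mathbb V}-H$, of rank $p$. We have $n\delta\ge\varepsilon r$ and $r/\min(p,r)\ge n/(2p)$. So the first event in (4.10) has probability at most $2e^{-c\kappa_0}$.

For the second event, note that $s'Hw=(Hs-Ws)'w$ and

$$\|Hs-Ws\|^2=W(1-W)\le r(p+n\delta)/n^2.$$

Its probability is therefore at most

$$2\exp\Big(-\frac{cn(n\delta)^2}{r(p+n\delta)}\Big)\le2\exp\Big(-\frac{c\,\varepsilon^2rn}{p+\varepsilon r}\Big)\le2e^{-c\kappa_0}.$$

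This proves the lemma for $\Delta\le1$. For any absolute constant $\Delta_0$, the range $1\le\Delta\le\Delta_0$ follows from the case $\Delta=1$.

*Step 4: the range $\Delta>\Delta_0$, with $\Delta_0$ large.* By (4.8) with $\rho=r$, and by (4.9),

$$P\Big(W>\frac r{n\Delta}\Big)\le\Big(\frac C\Delta\Big)^r,\qquad P\Big(\beta^2<\frac1{16\sqrt\Delta}\Big)\le\Big(\frac2{\sqrt\Delta}\Big)^{r/128}. \tag{4.11}$$

Condition on $H$ and $\omega$ outside these two events. The squared singular values of the restrictions of $H$ to $\mathbb V_1,\dots,\mathbb V_J$ add up to $r-W\ge r/2$. Choose $\nu$ for which they add up to at least $r/4$. For this $\nu$, at most $r$ of them are nonzero and each is at most $1$. Hence at least $d=\lceil r/8\rceil$ of them are at least $1/8$.

If $J=2$, condition also on the other vector $w_{3-\nu}$. Consider the $d$ coordinates of $w_\nu$ along the corresponding singular vectors. The event $W^*\le r/(n\Delta)$ confines them to a fixed ball of radius $t$, where

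$$t^2=\frac{8Jr}{n\Delta\beta^2}\le\frac{256\,r}{n\sqrt\Delta}.$$

Since $d\le m-3$, these coordinates have joint density at most

$$\pi^{-d/2}\,\frac{\Gamma((m-1)/2)}{\Gamma((m-1-d)/2)}\le\Big(\frac n{2\pi}\Big)^{d/2}.$$

The ball has volume at most $(2\pi et^2/d)^{d/2}$. So the conditional probability of $W^*\le W$ is at most

$$(ent^2/d)^{d/2}\le(C/\sqrt\Delta)^{r/16}.$$

Together with (4.11), this gives $P(W^*\le W)\le3\Delta^{-cr}\le3e^{-c\kappa}$. ∎

*Proof of Theorem 4.1.* Let $k$ be at distance at least $2h$ from every change point. Then $X_{k-2h+1},\dots,X_{k+2h}$ have a common mean.

In Case 2 they also have a common covariance matrix. Hence $Y_1^-,\dots,Y^-_{2h}$ are i.i.d. centred normal vectors, independent of all other $Y_i^\pm$. In Case 2′ their covariance matrix changes at most once, because $4h<\ell$. Hence at least one of the two blocks of differences is i.i.d. centred normal and independent of the other differences, and in this case $W_k$ depends only on the differences.

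In either case there is a $j$ for which the rotation preserves the joint law of the variables entering $W_k$. For this $j$, $\pi_{k,j}$ is the $p$-value of a valid randomization test, so $P(\pi_{k,j}\le x)\le x$ for all $x\ge0$. Therefore $P(k\in D_N)\le e^{-C_N}$.

If $k$ is a change point, Markov's inequality and Lemma 4.2 give $P(k\notin D_N)\le Ce^{C_N-c\kappa}$.

So, with the stated probability, $D_N$ contains every change point, and each element of $D_N$ is at distance less than $2h\le m/4$ from one of them. Two elements near the same change point are then less than $m/2$ apart. Two elements near different change points are more than $m/2$ apart. The groups therefore correspond one to one with the change points, which proves the first assertion. For the second, take $C_N=c\kappa/2$. ∎

## §5. The Critical Length

Recall that $r=2\ell-1-p$ in Case 2 and $r=\ell-p$ in Case 2′, and that $\psi$ is defined by (1.1).

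**Theorem 5.1.** *Let $16\le\ell\le N/3$, $p\ge1$ and $\Delta>0$. The following statements hold in both cases.*

(i) *If $r\ge C\psi$, then the procedure of Section 4 with $C_N=4\log N$, which does not use $\Delta$, satisfies $\hat q=q$ and $|\hat k_j-k_j|<\ell/4$ for all $j$ with probability at least $1-N^{-2}$.*

(ii) *If $r\le c\psi$, then $R\ge cN^{-1/2}$.*

(iii) *If $0<\epsilon<1$, $\ell\le N^{1-\epsilon}$ and $r\le c\epsilon\psi$, then $R\ge1-CN^{-\epsilon/4}$.*

*Proof.* If $r\le0$, then $\kappa=0$ and Theorem 3.1 applies directly. Let $r\ge1$ and $L=\log N$.

For $\Delta\ge1$ we have $\kappa=r\log(1+\Delta^2)$ and $\psi\asymp L/\log(1+\Delta^2)$. For $\Delta\le1$, put $\psi_1=L/\Delta^2$, $\psi_2=L/\Delta^4$ and $\psi_3=\sqrt{pL}/\Delta^2$. Since $n=p+r$,

$$\frac\kappa L\asymp\min\Big\{\frac r{\psi_1},\ \frac r{\psi_2}+\Big(\frac r{\psi_3}\Big)^2\Big\},\qquad\psi\asymp\max\{\psi_1,\min(\psi_2,\psi_3)\}.$$

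In both ranges it follows that $\kappa\ge cLr/\psi$ when $r\ge\psi$, and $\kappa\le CLr/\psi$ when $r\le\psi$. Now (i) follows from Theorem 4.1, and (ii) and (iii) follow from Theorem 3.1. ∎

For fixed $\Delta$, the quantity $\psi$ is of order $\log N$ uniformly in $p$. Part (i) with $\ell=m$ and the Borel–Cantelli lemma give the following counterpart of Theorem 4.1 of Krishnaiah, Miao and Zhao.

**Corollary 5.1.** *In Case 2, let $k_j=\lfloor Nt_j\rfloor$ for fixed $0<t_1<\dots<t_q<1$, and let $\Delta>0$ be fixed. The dimension, the means and the covariance matrices may depend on $N$. Apply the procedure of Section 4 with $C_N=4\log N$ and a window length $m$ such that*

$$m/N\to0,\qquad(2m-p)/\log N\to\infty.$$

*Then $(\hat q,\hat k_1/N,\dots,\hat k_{\hat q}/N)$ is strongly consistent for $(q,t_1,\dots,t_q)$.*

We have not determined the best constants in front of $\psi$, and we do not claim that the location error $\ell/4$ is optimal.
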